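# Reed-Muller Coset Codes for Classical-Quantum Multiple Access and Non-Pauli Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abdelhadi, Sandon, Abbe and Urbanke found the rate region of Reed-Muller (RM) codes on classical two-user channels with additive noise. We find the region, under block error, for any fixed number of binary-input users and every memoryless channel with a finite-dimensional quantum output. Channels without symmetry are used with a random coset known to the receiver. The region has one inequality for each subspace of the input space. Our bound is non-asymptotic and does not involve the output dimension: with $k$ users and length $2^m$, a margin of $O(\log^2(km)/\sqrt m)$ per dimension of the subspace suffices. The main tool is a Chernoff bound for noncommuting observables, applied on level sets of random polynomials. As a consequence we determine, up to its boundary, the set of qubit-input channels, Pauli or not, that a quantum RM code of positive rate corrects in a random Pauli frame. Two randomized variants of the codes remove the rate loss caused by the nesting of RM codes.

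## I. Introduction

### A. Reed-Muller Codes

The code $RM(r,m)$ has length $n=2^m$ and consists of the functions $\mathbb F_2^m\to\mathbb F_2$ of degree at most $r$. RM codes achieve capacity on the erasure channel [2], and on all binary memoryless symmetric channels under bit error [3] and block error [4]. Non-binary alphabets are treated in [5], [6].

Pfister [6] recently gave a short proof of the block-error result. It combines the weak estimates of [7], obtained from affine subspaces, by means of Finner's inequality [8], and it tolerates a gap to capacity of order $\log m/\sqrt m$. On the erasure channel the gap is now known to be $n^{-1/2+o(1)}$ [9].

For quantum outputs, Mandal and Pfister [10] proved a bit error probability $e^{-\Omega(\sqrt m)}$ for one user on a symmetric channel, and left block error open. As noted in [6], the argument through Finner's inequality does not carry over directly to such channels.

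### B. Multiple Access and Quantum Codes based on RM Codes

The work closest to ours is that of Abdelhadi, Sandon, Abbe and Urbanke [1]. Their Q-MAC is the classical multiple access channel (MAC) $Y=(X^{(1)},X^{(2)})+\Delta$ on $\mathbb F_2^2$. Their Theorem 2 states that two RM codes can be decoded jointly with probability $1-o(1)$ when

$$
\begin{aligned}
R_1+R_2&<I[X^{(1)},X^{(2)};Y], & R_1&<I[X^{(1)};Y\mid X^{(2)}],\\
\min(R_1,R_2)&<I[X^{(1)};Y\mid X^{(1)}+X^{(2)}], & R_2&<I[X^{(2)};Y\mid X^{(1)}].
\end{aligned}\tag{1}
$$

The condition on the minimum arises because one code contains the other. They deduce that a single quantum RM code attains the hashing bound on a two-dimensional family of Pauli channels.

### C. Contributions – Executive Summary

Theorem 2 below contains that theorem and extends it as follows.

- It holds for $k$ binary-input users and any finite-dimensional quantum output. A random coset is used if the channel is not symmetric.
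- It is quantitative. The margin in the inequalities may tend to zero, even with $k=2^{o(m^{1/4})}$ users.
- With Theorem 1, it gives the conditional entropy of the codewords to first order at all rates, including those outside the region.

Theorem 3 extends the quantum conclusion of [1] to arbitrary channels with qubit inputs, on average over the Pauli frame. At positive rates it has a converse against all decoders, including degenerate ones. Section IV removes the overlap conditions by random labelings and by local Clifford gates.

## II. Definitions

Logarithms are to base 2, $h$ is the binary entropy function, and Hilbert spaces are finite-dimensional.

### A. Channels and rates

**Definition 1 (cq-MAC).** Let $G=\mathbb F_2^k$. A $k$-user classical-quantum MAC is a family of states $(W_x)_{x\in G}$ of a system $B$, where user $j$ controls the $j$th bit of $x$. It is *classical* if the $W_x$ commute. It is *symmetric* if there are unitaries $U_v$ with $U_vW_xU_v^\dagger=W_{x+v}$ for all $x,v\in G$.

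A Q-MAC is classical and symmetric. For a word $\mathbf x\in G^n$, write $W_{\mathbf x}$ and $U_{\mathbf x}$ for the tensor products over the positions.

User $j$ has the code $RM(r_j,m)$ of rate $R_j$, where $m\ge1$ and $0\le r_j\le m$. The product of these codes is $C\subseteq G^n$. The word $\mathbf X$ is uniform on $C$, the output is $\mathbf B$, and we set
$$\Lambda(C)=H[\mathbf X\mid\mathbf B].$$

For a subspace $V\subseteq G$, and $X$ uniform on $G$, define
$$C_V=C\cap V^n,\qquad R(V)=\frac{\dim C_V}{n},\qquad I(V)=I[X;B\mid X+V].$$
The quantity $I(V)=H[B\mid X+V]-H[B\mid X]$ increases with $V$. For a symmetric channel, it is the mutual information for an input uniform on $V$. Conditions indexed by subgroups are familiar from group codes [11].

**Definition 2 (Shift).** With a *shift* $\mathbf T\in G^n$ known to the receiver, the users send $\mathbf X+\mathbf T$.

A uniform shift replaces $W_x$ by $2^{-k}\sum_{y}|y\rangle\langle y|\otimes W_{x+y}$. This channel is symmetric under translations of the first register. It has the same values $I(V)$, and it is classical if $W$ is.

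**Lemma 1.** *For $v\ne0$, let $r(v)=\min\{r_j:v_j=1\}$. Every subspace $V$ has a basis $\mathcal B$ such that*
$$C_V=\bigoplus_{v\in\mathcal B}v\cdot RM(r(v),m).$$
*Moreover, $R(V)$ is the maximum of $\sum_{v\in\mathcal B}\min\{R_j:v_j=1\}$ over all bases $\mathcal B$ of $V$.*

*Proof.* Expand a word in monomials with coefficients in $G$. It lies in $C_V$ exactly when every coefficient of degree $y$ lies in $V_y=\{v\in V: v_j=0\text{ whenever }r_j<y\}$. These spaces form a decreasing chain with $V_0=V$. Take a basis of $V$ that contains a basis of each of them. For any other basis, the direct sum is contained in $C_V$. ∎

For $k=2$, the inequalities $R(V)<I(V)$ for the four nonzero subspaces are exactly (1).

### B. Standard facts

Besides the chain rule and data processing [12], we use the following facts, together with $h(p)\le2\sqrt{p(1-p)}$.

**(F1)** A classical $X$ can be guessed from $B$ with probability $2^{-H_{\min}[X|B]}\ge 2^{-H[X|B]}$ [13]. Hence the optimal error probability is at most $H[X\mid B]$.

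**(F2)** Two states of $XB$ at trace distance $\epsilon$ have conditional entropies $H[X\mid B]$ within $2\epsilon\log|X|+(1+\epsilon)h(\frac{\epsilon}{1+\epsilon})$ of each other [14]. Let $X$ be uniform on $\mathbb F_2^k$, with conditional states $\omega_u$. Comparison with the constant state $\omega_0$ gives
$$I[X;B]\le4k\Big(\mathbb E_u\tfrac12\|\omega_u-\omega_0\|_1\Big)^{1/2}.$$

**(F3)** The root fidelity $\mathsf f(\rho,\tau)=\operatorname{Tr}(\rho^{1/2}\tau\rho^{1/2})^{1/2}$ is symmetric and does not decrease under measurement. It is subadditive in each argument, because $\operatorname{Tr}\sqrt{A+A'}\le\operatorname{Tr}\sqrt A+\operatorname{Tr}\sqrt{A'}$ for $A,A'\ge0$. A uniform bit encoded in $\rho,\tau$ can be guessed with error at most $\mathsf f/2$ [12]. By Fano's inequality, its conditional entropy is at most $\sqrt{2\mathsf f}$.

### C. Contributions – Extended Version

The four stages of the proof follow the outline of [1], which builds on [4].

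- **Bending.** We cut the coordinates into the level sets of random low-degree polynomials, and obtain weak information about a symbol from the other outputs in its cell. Like the affine subspaces of [6], [7], these cells cost little rate. In addition, membership in a cell is independent across many points.
- **Boosting.** Measurements on overlapping cells need not commute. Lemma 2 uses the extra independence to show that their average is still exponentially concentrated. This recovers a linear combination of the codewords.
- **Reduction.** Given that combination, the problem is of the same kind with $k-1$ users.
- **MAC-to-Quantum map.** The loss of coherent information of a quantum RM code is the difference of two conditional entropies on a symmetric cq-MAC.

The choice of cells and Lemma 2 are the new ingredients.

## III. Main Results

### A. Necessary rate region

The next statement uses the genie argument of [1, Theorem 1].

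**Theorem 1.** *For every cq-MAC and every shift,*
$$\Lambda(C)\ge n\max_V\{R(V)-I(V)\}.$$
*If the channel is fixed and $R(V)\ge I(V)+\Omega(1)$ for some $V$, then the probability of correct decoding under a uniform shift tends to $0$.*

*Proof.* Reveal $\mathbf X+V^n$, which leaves entropy $nR(V)$. Each $X_i$ is uniform on $G$, so
$$I[\mathbf X;\mathbf B\mid\mathbf X+V^n]\le\sum_i\big(H[B_i\mid X_i+V]-H[B_i\mid X_i]\big)=nI(V).$$
This proves the first claim. Under a uniform shift, the remaining task is to decode $C_V$ on a symmetric channel with input alphabet $V$. Its capacity is $I(V)$, so the strong converse [15] gives the second claim. ∎

### B. RM codes for classical-quantum multiple access channels

**Theorem 2.** *Consider a $k$-user cq-MAC that is symmetric or is used with a uniform shift. Let $\ell\ge\log(km)$ be an integer, and put*
$$\gamma=\frac{3(\ell+6)^2}{\sqrt m},\qquad\text{or}\qquad\gamma=\frac{3(\ell+7)}{\sqrt m}\ \text{ if the channel is classical.}$$
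*Then*
$$\Lambda(C)\le n\max_V\{R(V)-I(V)+\gamma\dim V\}+2^{-2^\ell}.\tag{2}$$
*In particular, if*
$$R(V)+\gamma\dim V\le I(V)\quad\text{for every subspace }V\subseteq G,\tag{3}$$
*then all $k$ codewords can be recovered with error probability at most $2^{-2^\ell}$.*

The smallest allowed $\ell$ gives error at most $n^{-k}$. For a fixed channel and a constant margin, larger values of $\ell$ give error $2^{-2^{\Omega(m^{1/4})}}$, and $2^{-2^{\Omega(\sqrt m)}}$ in the classical case. By Theorem 1, the region is tight. For a fixed channel, the two theorems also give
$$\Lambda(C)/n=\max_V\{R(V)-I(V)\}+o(1).$$

**Remark 1.** The shift cannot be omitted in general. On the integer adder channel $Y=X^{(1)}+X^{(2)}\in\{0,1,2\}$, two copies of one RM code of rate below $1/2$ satisfy all four inequalities $R(V)<I(V)$. Without a shift, exchanging the two codewords leaves the output unchanged.

We first prove the concentration bound. For commuting observables, such a bound follows from Finner's inequality; see also [16]. The proof borrows the exponential weights of Combes and Thomas [17] and the spectral separation argument of Davis and Kahan [18]. An orthogonal decomposition indexed by subsets was used for a variance bound in [10].

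**Lemma 2.** *Let $\rho=\bigotimes_{j\in J}\rho_j$ be a product state. Let $F\subseteq J$ be a random set such that the events $j\in F$ have probability $p$ and are $s$-wise independent, where $s\ge1$. For each $F$, let $0\le M_F\le1$ act on the factors in $F$. Put $M=\mathbb E_FM_F$ and $\mu=\operatorname{Tr}\rho M$. If $0<\theta\le1$ and $sp\le\theta^2/64$, then*
$$\operatorname{Tr}\big(\rho\,\mathbf 1\{|M-\mu|\ge\theta\}\big)\le16\,\theta^{-2}4^{-s}.$$

*Proof.* Purify each factor, so that the state is a vector $\psi=\bigotimes_j\psi_j$. Put $O_F=M_F-\langle\psi|M_F|\psi\rangle$ and $O=\mathbb E O_F=M-\mu$. Then $\|O_F\|\le1$.

The projectors
$$\bigotimes_{j\in S}(1-|\psi_j\rangle\langle\psi_j|)\otimes\bigotimes_{j\notin S}|\psi_j\rangle\langle\psi_j|,\qquad S\subseteq J,$$
are mutually orthogonal and sum to the identity. We identify a real function of $S$ with the corresponding combination of these projectors. Define
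$$w(S)=2^{\min(|S|,s)},\quad D_F(S)=\frac{w(S)}{w(S\setminus F)},\quad \Pi_F=\mathbf 1\{S\cap F=\emptyset\},\quad P=\mathbf 1\{|S|\le s\}.$$
We have $D_F\ge1$ and $D_F\Pi_F=\Pi_F$. Since $O_F$ is centered, $\Pi_FO_F\Pi_F=0$. The operator $w(S\setminus F)$ acts only outside $F$, so it commutes with $O_F$. Therefore
$$O':=wOw^{-1}=\mathbb E\,D_FO_FD_F^{-1}.$$

For Hermitian operators $A_F$ and contractions $Z_F$, the Cauchy-Schwarz inequality gives
$$\|\mathbb E A_FZ_F\|,\ \|\mathbb E Z_FA_F\|\le\|\mathbb E A_F^2\|^{1/2}.\tag{4}$$
Given $S$, fix $S_0\subseteq S$ of size $\min(|S|,s)$. Then $D_F(S)\le2^{|S_0\cap F|}$. By $s$-wise independence, $\mathbb E D_F^2\le(1+3p)^s\le2$. Hence $\|O'\|\le2$.

Next, $O_F=(1-\Pi_F)O_F+\Pi_FO_F(1-\Pi_F)$, so
$$PO'P=\mathbb E\big[PD_F(1-\Pi_F)\cdot O_FD_F^{-1}P\big]+\mathbb E\big[P\Pi_FO_FD_F^{-1}\cdot(1-\Pi_F)P\big].$$
At a set $S$ with $|S|\le s$,
$$\mathbb E\,D_F^2(1-\Pi_F)=(1+3p)^{|S|}-(1-p)^{|S|}\le4sp(1+3p)^s\le9sp,$$
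and $\mathbb E(1-\Pi_F)\le sp$. Applying (4) to both terms gives
$$\|PO'P\|\le4\sqrt{sp}\le\theta/2.$$

Let $\Theta=\mathbf 1\{|O|\ge\theta\}$ and $A=\Theta w^{-1}$. Then $OA=AO'$, and so
$$OAP=AP\cdot PO'P+A(1-P)\cdot O'P.$$
The range of $A$ lies in that of $\Theta$, so the left side has norm at least $\theta\|AP\|$. Also $\|A(1-P)\|\le2^{-s}$. It follows that
$$\theta\|AP\|\le\tfrac\theta2\|AP\|+2\cdot2^{-s}.$$
Finally $\Theta\psi=AP\psi$, whence $\|\Theta\psi\|\le4\cdot2^{-s}/\theta$. ∎

*Proof of Theorem 2.* By Section II-A, we may assume that the channel is symmetric. Put $L=2^\ell$ and $t=3\ell+20$. Put $d=\ell+4$, or $d=1$ in the classical case. In both cases $\gamma\ge(dt+1)/\sqrt m$.

With $m$ and $\ell$ fixed, we prove (2) by induction on $k\le L/m$, with the last term replaced by $k2^{-L}/L$. The case $k=0$ is trivial. If $\Lambda(C)\le n(R(G)-I(G)+\gamma k)$, there is nothing to prove. We may therefore assume that
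$$\sum_iH[B_i]-H[\mathbf B]=nI(G)-I[\mathbf X;\mathbf B]>\gamma kn.\tag{5}$$

**Bending.** Let $g:\mathbb F_2^m\to\mathbb F_2^t$ have components of degree at most $d$, and let $E_y=g^{-1}(y)$. The indicator of each cell $E_y$ has degree at most $dt$. The spaces $\mathbf 1_{E_y}\cdot RM(r_j,m)$ thus lie in $RM(r_j+dt,m)$, and they have disjoint supports. Each degree contributes at most $n/\sqrt m$ monomials. Consequently,
$$\sum_yH[\mathbf B_{E_y}]-H[\mathbf B]\le\sum_yH[\mathbf X_{E_y}]-H[\mathbf X]\le\frac{k\,dt\,n}{\sqrt m}.\tag{6}$$
The first inequality is data processing for the relative entropy between the law of $\mathbf X$ and the product of its marginals on the cells.

Let $F(i)=\{j\ne i:g(j)=g(i)\}$. The chain rule in each cell and data processing give
$$\sum_iI[X_i;\mathbf B_{F(i)}]\ge\sum_iH[B_i]-\sum_yH[\mathbf B_{E_y}]\ge\frac{kn}{\sqrt m},$$
where the last step uses (5) and (6). Now choose $g$ uniformly and write $F=F(0)$. The code and the law of $g$ are invariant under translations of $\mathbb F_2^m$, so
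$$\mathbb E_F\,I[X_0;\mathbf B_F]\ge k/\sqrt m.\tag{7}$$

Let $\omega_u^F$ be the state of $\mathbf B_F$ given $X_0=u$, and define
$$\delta(v)=\mathbb E_F\tfrac12\|\omega_u^F-\omega_{u+v}^F\|_1.$$
This does not depend on $u$, because $C$ contains the constant words and the channel is symmetric. Hence $\delta(v+v')\le\delta(v)+\delta(v')$. By (7), (F2) and Jensen's inequality, $\mathbb E_v\delta(v)\ge1/(16m)$.

The vectors with $\delta(v)<1/(16L)$ cannot span $G$. Otherwise every vector would be a sum of at most $k$ of them, and would have $\delta<k/(16L)\le1/(16m)$. So there is a nonzero linear map $a:G\to\mathbb F_2$ such that
$$a(v)=1\ \Longrightarrow\ \delta(v)\ge2\theta,\qquad\text{where }\theta=\frac1{32L}.\tag{8}$$

**Boosting.** Fix $u,u'$ with $a(u)=0$ and $a(u')=1$. Let $M_F^0$ project onto the positive eigenspace of $\omega_u^F-\omega_{u'}^F$. Let $M_F$ be the average of $U_{\mathbf c}^\dagger M_F^0U_{\mathbf c}$ over all $\mathbf c\in C$ with $c_0=0$. Then $0\le M_F\le1$, and $M_F$ acts only on $F$. For every codeword $\mathbf x$,
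$$\operatorname{Tr}W_{\mathbf x}M_F=\operatorname{Tr}\omega^F_{x_0}M_F^0.$$
The mean of $M=\mathbb E M_F$ in the product state $W_{\mathbf x}$ is therefore a function $\mu(x_0)$ of $x_0$ alone. By (8), $\mu(u)-\mu(u')=\delta(u+u')\ge2\theta$.

Each $j\ne0$ lies in $F$ with probability $p=2^{-t}$. With $s=16L$, we have $sp=\theta^2/64$. We claim that for every codeword,
$$\operatorname{Tr}\big(W_{\mathbf x}\mathbf 1\{|M-\mu(x_0)|\ge\theta\}\big)\le\eta:=16\theta^{-2}4^{-s}=2^{14+2\ell-32L}.\tag{9}$$

Suppose first that $d=\ell+4$. The dual of $RM(d,m)$ has no nonzero word of weight below $2^{d+1}=2s$. The values of $g$ at any $s+1$ distinct points are thus independent and uniform. So the events $j\in F$ are $s$-wise independent, and Lemma 2 gives (9).

In the classical case we argue as in [6]. Replace each $M_F$ by its diagonal in a common product eigenbasis, which preserves its means. Finner's inequality [8] states that
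$$\mathbb E\prod_Ff_F^{\alpha_F}\le\prod_F(\mathbb Ef_F)^{\alpha_F}$$
for independent variables and nonnegative functions $f_F$ of the variables in $F$, provided that $\alpha_F\ge0$ and $\sum_{F\ni j}\alpha_F\le1$ for all $j$. Take $\alpha_F=\Pr(F)/p$ and $f_F=\exp(\lambda M_F)$. Hoeffding's lemma yields $\mathbb E\exp(\lambda(M-\mu)/p)\le\exp(\lambda^2/(8p))$. The tail is then at most $2\exp(-2\theta^2/p)=2\exp(-128s)\le\eta$.

Let $\Omega_u$ be the state of the whole output given $X_0=u$. By (9), comparing $M$ with $(\mu(u)+\mu(u'))/2$ distinguishes $\Omega_u$ from $\Omega_{u'}$ with both errors at most $\eta$. Hence $\mathsf f(\Omega_u,\Omega_{u'})\le2\sqrt\eta$.

There are $4^{k-1}$ such pairs. By subadditivity, the output states given $a(X_0)=0$ and given $a(X_0)=1$ have root fidelity at most
$$4^{k-1}\cdot2^{-(k-1)}\cdot2\sqrt\eta=2^k\sqrt\eta.$$
By (F3), $H[a(X_0)\mid\mathbf B]\le2^k\eta^{1/4}$. Translation invariance gives the same bound at every position, with the same $a$. Since $m+k\le L+1$ and $3\ell/2\le L$,
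$$H[a(\mathbf X)\mid\mathbf B]\le2^{m+k+7/2+\ell/2-8L}\le2^{-L}/L.$$

**Reduction.** Let $V=\ker a$. Given $a(\mathbf X)$, the word $\mathbf X$ is uniform on a coset $\mathbf c+C_V$. The unitary $U_{\mathbf c}$ turns the outputs of this coset into those of $C_V$. Therefore
$$\Lambda(C)\le2^{-L}/L+\Lambda(C_V).$$
By Lemma 1, $C_V$ is a product of $k-1$ RM codes in a suitable basis. The channel restricted to $V$ is symmetric, and subspaces of $V$ keep their values of $R$ and $I$. The induction hypothesis gives (2).

Under (3), the maximum in (2) is $0$, and (F1) gives the bound on the error probability. ∎

### C. Quantum channels

Let $\mathcal N$ be any channel whose input consists of $q$ qubits, which may belong to $q$ separate senders. Let $\omega_{AB}$ be its output on a maximally entangled state with reference $A$. Its coherent information on this state is $I_c(\mathcal N)=H[B]_\omega-H[AB]_\omega$.

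For $x\in G=\mathbb F_2^{2q}$, let $\sigma_x=\bigotimes_jX^{x_{2j-1}}Z^{x_{2j}}$ act on $A$. As in dense coding [19], define the symmetric cq-MAC
$$W_x=\sigma_x\omega_{AB}\sigma_x^\dagger\tag{10}$$
with output $AB$. It satisfies
$$I(V)=H\big[\mathbb E_{v\in V}\,\sigma_v\omega\sigma_v^\dagger\big]-H[\omega],\qquad I(G)=q+I_c(\mathcal N).$$
For a one-qubit Pauli channel, (10) is the Q-MAC of [1], written in the Bell basis.

Sender $j$ uses the CSS code built from $RM(r_{2j-1},m)$ and $RM(r_{2j},m)$. We assume that both orders are below $m$ and that the rate $Q_j=R_{2j-1}+R_{2j}-1$ is nonnegative. The joint code has normalizer $C$, and its stabilizer is the symplectic dual $C^\perp\subseteq C$. It encodes $K=n\sum_jQ_j$ qubits.

A *frame* is a choice of eigenvalues for the stabilizers, known to the receiver. Let $\bar F$ be the entanglement fidelity under optimal decoding, averaged over uniform frames. On a Pauli channel, all frames perform identically.

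**Theorem 3.** *If the cq-MAC (10) satisfies (3) with $k=2q$, then $\bar F\ge1-2^{-2^\ell}$.*

*Conversely, fix $\mathcal N$ and $\beta>0$. If $Q_j\ge\beta$ for all $j$, and $R(V)\ge I(V)+\beta$ for some $V$, then $\bar F\le1-\beta/(4q)+o(1)$.*

*Proof.* In frame $z$, send a state that is maximally entangled between the code space and a reference $\hat A$. Let $F_z$ be the optimal fidelity and $\mathbf E$ the environment, and put
$$\Delta_z=K+H[\hat A\mid\mathbf B]=I[\hat A;\mathbf E]\ge0.$$
The standard criterion for approximate error correction (see [20]) gives
$$1-F_z\le\Delta_z\le2+4K(1-F_z).\tag{11}$$
For the left inequality, the state of $\hat A\mathbf E$ has $\mathsf f^2\ge2^{-\Delta_z}$ with the product of its marginals, and Uhlmann's theorem supplies a decoder with at least this fidelity. For the right one, the reference and the decoded system have joint entropy at most $1+2K(1-F_z)$. The Araki-Lieb inequality and data processing bound $\Delta_z$ by twice this entropy.

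For a subspace $D\subseteq G^n$, let $\tau_D$ be the average of $W_{\mathbf x}$ over $\mathbf x\in D$. Then
$$\Lambda(D)=\dim D-H[\tau_D]+nH[\omega].$$
Averaging over $C^\perp$ measures the stabilizers on $A^n$. The outcome $z$ is uniform. The projectors of a CSS code equal their transposes, so the conditional state is that of $\hat A\mathbf B$ in frame $z$. Averaging over $C$ also applies a uniform logical Pauli operator, which depolarizes $\hat A$. Thus
$$H[\tau_C]-H[\tau_{C^\perp}]=K-\mathbb E_zH[\hat A\mid\mathbf B]=2K-\mathbb E_z\Delta_z.$$
Since $\dim C-\dim C^\perp=2K$, we obtain
$$\mathbb E_z\Delta_z=\Lambda(C)-\Lambda(C^\perp).\tag{12}$$
The first claim follows from (11), (12) and Theorem 2.

For the converse, let $\xi=\max_V\{R(V)-I(V)\}\ge\beta$. Theorem 1 gives $\Lambda(C)\ge n\xi$. The code $C^\perp$ is the product of RM codes of rates $R_{2j-1}-Q_j$ and $R_{2j}-Q_j$. By Lemma 1, its rate on every nonzero $V$ is at most $R(V)-\beta$. Theorem 2 then gives $\Lambda(C^\perp)\le n(\xi-\beta)+o(n)$. So $\mathbb E_z\Delta_z\ge\beta n-o(n)$, and (11) with $K\le qn$ finishes the proof. ∎

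In particular, at positive rate, degenerate decoding does not enlarge the region of Pauli channels found in [1], except possibly on its boundary.

As a non-Pauli example, take amplitude damping with parameter $p$. Its region is
$$R_1+R_2<1+h\big(\tfrac{1-p}2\big)-h\big(\tfrac p2\big),$$
$$R_1<1+h\Big(\tfrac{1+\sqrt{1-p+p^2}}2\Big)-h\big(\tfrac p2\big),\qquad R_2<1+\tfrac12h(p)-h\big(\tfrac p2\big).$$
The overlap condition is redundant here, since the lines of $X$ and $Y$ have the same value of $I$.

## IV. Discussion

### A. Variants of RM codes without the overlap conditions

The authors of [1] consider several ways to weaken the condition on $\min(R_1,R_2)$. Theorem 2 lets us remove it altogether.

The first variant uses a random form of Gallager's labeling [21]. Consider a fixed MAC with $k$ finite input alphabets and a quantum output, and independent inputs $A_j\sim P_j$. User $j$ stacks $b$ RM codewords into a word over $\mathbb F_2^b$. At each position, the user applies a fresh labeling $\phi_j$ from $\mathbb F_2^b$ to the input alphabet. The values of $\phi_j$ are i.i.d. with law $P_j$ and are known to the receiver.

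**Corollary 1.** *Let $\rho_1,\dots,\rho_k>0$ satisfy $\sum_{j\in S}\rho_j<I[A_S;B\mid A_{S^c}]$ for every nonempty $S$. For every sufficiently large constant $b$, this scheme has vanishing block error when the RM codes of user $j$ have rate tending to $\rho_j/b$.*

The closed convex hull of these rate tuples, over all $P_1,\dots,P_k$, is the capacity region [22] whenever every user can have positive rate.

*Proof.* With the labelings included in the output, we have a symmetric cq-MAC with $kb$ binary users. Let $d_j$ be the dimension of the projection of $V$ on the $j$th block of $b$ bits. The limiting value of $R(V)$ is at most $\sum_j\rho_jd_j/b$. By Theorem 2, it suffices to show that this sum is less than $I(V)$ for all $V\ne0$ when $b$ is large.

Suppose that this fails for a sequence of subspaces with $b\to\infty$. Pass to a subsequence on which $d_j\to\infty$ for $j\in S$, while the other $d_j$ stay bounded. The sum is then at most $\sum_{j\in S}\rho_j+o(1)$.

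If $S$ is empty, take $0\ne v\in V$, and let $T$ be its set of nonzero blocks. The inputs $\phi(0)$ and $\phi(v)$ are independent on $T$ and equal elsewhere. So $I(\langle v\rangle)$ depends only on $T$, and it is positive because $I[A_T;B\mid A_{T^c}]>0$. Since $I(V)\ge I(\langle v\rangle)$, this is a contradiction.

Otherwise, let $V'\subseteq V$ consist of the vectors that vanish outside the blocks in $S$. It has bounded codimension in $V$. Two independent uniform elements of $V'$ therefore differ in every block of $S$ with probability $1-o(1)$. By Chebyshev's inequality, the empirical law of $\phi_S(v)$ over $v\in V'$ converges in probability to $\prod_{j\in S}P_j$. The other users send $\phi_j(0)\sim P_j$, which the receiver knows. By continuity, $I(V)\ge I(V')\to I[A_S;B\mid A_{S^c}]$, again a contradiction. ∎

The second variant is a Clifford deformation, a device studied for surface codes in [23]. Let $\Gamma$ be a one-qubit Clifford gate that permutes $X,Y,Z$ cyclically. Take a quantum RM code with $R_1=R_2$ and rate $Q$, in a uniform frame. Apply an independent uniform element of $\{1,\Gamma,\Gamma^2\}$ to each qubit. The result is a stabilizer code, though in general not a CSS code.

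**Corollary 2.** *There is an absolute constant $c$ such that, with probability $1-o(1)$, the resulting code has entanglement fidelity at least $1-2/n$ simultaneously on all qubit-to-qubit channels with*
$$I_c(\mathcal N)\ge Q+c\log^2m/\sqrt m.$$
*The decoder may depend on the channel.*

*Proof.* For distinct lines $V,V'\subset\mathbb F_2^2$, the cosets $X+V$ and $X+V'$ are independent and together determine $X$. Hence
$$I(G)=I[X+V;AB]+I(V)\le I(V')+I(V).$$
Absorb the random gate into the channel and include its label in the output. This keeps $I(G)=1+I_c(\mathcal N)$. It replaces the value on each line by the average over the three lines, which is at least $I(G)/2$. Thus (3) holds as soon as $Q+2\gamma\le I_c(\mathcal N)$.

Take $\ell=\lceil\log m\rceil+5$. By (12) and Theorem 2, the loss of coherent information on each such channel has mean at most $n^{-32}$ over frames and gates.

Qubit-to-qubit channels form a bounded set of real dimension 12. Those under consideration therefore contain an $n^{-2}$-net of size $O(n^{24})$ in diamond norm. By Markov's inequality and (11), with probability $1-O(n^{-7})$ the fidelity is at least $1-1/n$ on the whole net. Using the decoder of a nearest net point loses at most $n\cdot n^{-2}$ more. ∎

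### B. Limitations

None of the decoders above is claimed to be efficient. For non-Pauli channels, Theorem 3 covers almost every frame, but says nothing about the particular frame in which all stabilizers equal $+1$. Finally, our margin is far larger than the $n^{-1/2+o(1)}$ known for one user on the erasure channel [9]. We do not know whether a margin polynomially small in $n$ suffices, even on the Q-MAC.
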